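# How far a membership privacy certificate reaches: a sharp release-size law for the nearest-neighbor query

Claude

*Autonomous unpublished manuscript*

## Abstract

The MACE framework certifies synthetic data through the optimal membership advantage of a query, such as the distance to the nearest synthetic record. We determine how far a certificate for this query extends beyond the audited release sizes. Suppose that the prior is balanced, that records are drawn independently from a generator, and that the expected optimal advantage is at most $\delta$ at every size up to $M$. Let $M\to\infty$ and $\delta\to0$ with $\log(1/\delta)=o(M)$, and release $m\sim 2M\log(1/\delta)/(\pi b)$ records for a fixed $b>0$. First, the worst-case expected advantage of an adversary chosen before the draw converges to $\Theta(b)=\sum_{k\in\mathbb Z}(-1)^ke^{-\pi^2k^2/(4b)}$, a rescaled Kolmogorov distribution function. Second, the Bayes optimal adversary for the realized release gains at most a factor of 9 in this limit. Third, both statements hold for $\delta=0$ with $m\sim M^2/b$. The lower bounds come from Euclidean examples in which every release of at most $M$ records passes the audit. Fourth, independence matters. For arbitrary large releases, doubling the size can raise the advantage to $\delta^{\frac2\pi\arcsin\frac13+o(1)}$, and this exponent is optimal.

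## 1 Introduction

Xu et al. (2022) introduced MACE, which measures the membership risk of a trained generative model by the advantage of the best adversary with access to a given query. For synthetic data, their query is the distance from a candidate to the nearest released record. They ask whether the number of released records matters, observe in an experiment that the advantage grows with it, and suggest using their estimates to choose a release size. Their theorems treat one query at a time, so they do not relate different sizes.

The following situation shows why such a relation is needed. *A registry trains a generator and has it audited for batches of up to $M$ records. The expected advantage is at most $\delta$ at every audited size. The registry then sends a fresh batch to each of many partners, who later merge their batches. The auditor's report is the only evidence available. What does it guarantee about the merged data?*

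One might hope that the advantage grows at most linearly, so that the report stays useful for about $M/\delta$ records. We show that it stays useful only for a number of records of order $M\log(1/\delta)$, and we find the shape of the transition. All results concern the nearest-neighbor query with a balanced prior.

- **A lower bound.** We construct generators that pass the audit, although a fixed adversary has advantage $\Theta(b)-o(1)$ on $m\sim2M\log(1/\delta)/(\pi b)$ records. At $m\sim M\log(1/\delta)$ the limit already exceeds $0.95$.
- **A matching extension of the certificate.** If $\delta\to0$ and $\log(1/\delta)=o(M)$, no generator and no dissimilarity give a fixed adversary more. The optimal adversary of MACE depends on the realized release, and it obtains at most $9\Theta(b)+o(1)$ in expectation (Theorem 1). This identifies the largest certifiable release, including its leading constant as the tolerated advantage tends to zero (Corollary 1).
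- **Exact certificates.** For $\delta=0$ the same law holds at the scale $M^2$.
- **Dependent records.** Without independence the worst case is the value of a linear program. We find its sharp exponent in $\delta$ for large releases with $M/m$ fixed (Theorem 2).

## 2 Background

### 2.1 Notation

- $\mathcal Z$ is the data space, and $d:\mathcal Z\times\mathcal Z\to[0,\infty]$ is any measurable dissimilarity.
- As in MACE, the training set $S$ is fixed. $P_+$ is uniform on $S$ and $P_-$ is the hold-out distribution. We put $\nu=(P_+-P_-)/2$ and $\bar\nu=(P_++P_-)/2$, so that $|\nu|\le\bar\nu$.
- We write $L=\log(1/\delta)$ and $\omega(x)=\frac2\pi\arcsin x$.
- For a bounded function $h$ on $(0,\infty)$, we write $\mathcal Th(\lambda)=\lambda\int_0^\infty e^{-\lambda s}h(s)\,ds$.

For $b>0$, Gauss's product identity and Poisson summation give

$$
\Theta(b):=\sum_{k\in\mathbb Z}(-1)^ke^{-\pi^2k^2/(4b)}=\prod_{n\ge1}\tanh\frac{\pi^2n}{8b}=4\sqrt{\frac b\pi}\sum_{k\ge0}e^{-(2k+1)^2b}.\tag{1}
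$$

Thus $\Theta$ decreases strictly from 1 to 0, and $\Theta^{-1}(\alpha)\sim\log(1/\alpha)$ as $\alpha\to0$.

### 2.2 The nearest-neighbor query

A *release* is a finite list $\Gamma$ of records. Its query is $Q_\Gamma(z)=\min_{g\in\Gamma}d(z,g)$, with $Q_\emptyset=\infty$. An *adversary* is a measurable map $\mathcal A:[0,\infty]\to\{-1,1\}$. With membership prior $1/2$, the membership advantage and the optimal membership advantage of MACE are

$$
\mathrm{Adv}(\Gamma,\mathcal A)=\int\mathcal A(Q_\Gamma(z))\,\nu(dz),\qquad \mathrm{Adv}(\Gamma)=\max_{\mathcal A}\mathrm{Adv}(\Gamma,\mathcal A).
$$

The latter is the total variation distance between the laws of $Q_\Gamma$ under $P_+$ and $P_-$.

### 2.3 Earlier approaches and their limitations

Distance-based attacks on generators go back to Hilprecht et al. (2019) and Chen et al. (2020). Ganev and De Cristofaro (2025) show that data passing distance tests can fail against other attacks. In our examples the audited query itself fails. Pierquin et al. (2025) and Min and Shen (2026) bound the risk in terms of the release size, under assumptions on the training algorithm. We assume only the outcome of the audit.

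The two scales in our results are familiar from related problems. The quadratic scale appears in approximate inclusion–exclusion (Linial and Nisan, 1990) and in predicting choices from small slates (Chierichetti et al., 2024). The logarithmic scale appears in Littlewood-type problems (Borwein et al., 1999) and in predicting unseen species (Orlitsky et al., 2016). Singh and Singh (2026) use moment theory to bound the extrapolation of pass@$k$ from exact data. The use of bounded analytic functions for such problems follows Borwein et al. (1999) and Polyanskiy et al. (2017).

The closest analytic result is due to Brown and Grabovsky (2024). If two completely monotone functions agree on $[0,1]$ to relative $L^2$ precision $\delta$, their worst discrepancy at a fixed $x>1$ is $\delta^{\omega(1/x)+o(1)}$. Our constant $2/\pi$ comes from the same function $\omega$.

Two difficulties remain. First, the largest safe release lies where $x$ grows like $\log(1/\delta)$ and the discrepancy is of constant order, so an exponent at fixed $x$ does not determine it. Second, the optimal adversary changes with the release, so its expected advantage is not a moment of a fixed bounded function. To our knowledge, the limit law for $\delta>0$ and the reduction in Lemma 5, which resolve these two points, are new.

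## 3 The Membership Privacy Risk of a Larger Release

**Experiment 1.** An *instance* consists of $\mathcal Z$, $d$, $P_\pm$ and a probability measure $G$ on $\mathcal Z$, the generator. For a release size $j$:

1. Draw a list $\Gamma_j$ of $j$ independent records from $G$.
2. Draw $z$ from $P_+$ or $P_-$ with equal probability, and give $Q_{\Gamma_j}(z)$ to the adversary.

Put $A(j)=\mathbb E\,\mathrm{Adv}(\Gamma_j)$ and $A(j,\mathcal A)=\mathbb E\,\mathrm{Adv}(\Gamma_j,\mathcal A)$. The function $A$ is the expectation of the curve that MACE plots against the release size.

**Definition 1.** An instance is *$(M,\delta)$-certified* if $A(j)\le\delta$ for all $j\le M$. Taking suprema over certified instances, define

$$
V(m,M,\delta)=\sup A(m),\qquad V_{\rm fix}(m,M,\delta)=\sup\,\sup_{\mathcal A}A(m,\mathcal A).
$$

So $V$ is the best bound at size $m$ that can be deduced from the certificate. The smaller quantity $V_{\rm fix}$ applies when the decision rule is chosen before the records are drawn.

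**Theorem 1.** *Fix $b\in(0,\infty)$, and let $M\to\infty$ in one of two regimes:*

- *(a) $0<\delta\to0$, $\ L=o(M)$ and $2ML/(\pi m)\to b$;*
- *(b) $\delta=0$ and $M^2/m\to b$.*

*Then:*

1. *$V_{\rm fix}(m,M,\delta)\to\Theta(b)$.*
2. *$\Theta(b)\le\liminf V(m,M,\delta)\le\limsup V(m,M,\delta)\le9\,\Theta(b)$.*
3. *The lower bounds are attained with Euclidean distance, a finite population and a finitely supported generator. Every list of at most $M$ points of the support has optimal advantage at most $\delta$. One fixed adversary has advantage at least $\Theta(b)-o(1)$ on $\Gamma_m$, with probability $1-o(1)$.*

Sections 4 and 5 state the ingredients, and Appendix A.6 combines them. In regime (a) the limit takes the following values.

| $m/(M\log(1/\delta))$ | 0.1 | 0.25 | 0.5 | 1 |
|---|---|---|---|---|
| $\Theta(b)$ | 0.010 | 0.282 | 0.713 | 0.959 |

**Corollary 1.** *Fix $\alpha\in(0,1)$. Let $m^*$ be the largest $m$ such that $V(j,M,\delta)\le\alpha$ for all $j\le m$. If $\delta\to0$ and $L=o(M)$, then*

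$$
\frac{2-o(1)}{\pi\,\Theta^{-1}(\alpha/9)}\le\frac{m^*}{M\log(1/\delta)}\le\frac{2+o(1)}{\pi\,\Theta^{-1}(\alpha)}.
$$

*Both limiting bounds are asymptotic to $2/(\pi\log(1/\alpha))$ as $\alpha\to0$.*

The proof is in Appendix A.7.

## 4 Construction of Worst-Case Generators

Let $\beta_j(i)=\binom{N-i}{j-1}/\binom Nj$ be the probability that a uniform $j$-subset of $\{1,\dots,N\}$ has least element $i$. Our first lemma turns any bounded function of this rank into the advantage of an actual release.

**Lemma 1.** *Let $h\in[-1,1]^N$ and $\varepsilon>0$. There is a finite Euclidean population with the following property. For any half $S$ of it, with the other half as hold-out set, there are points $g_1,\dots,g_N$, an adversary $\mathcal A$ and numbers $c_1,\dots,c_N$ such that*

$$
|c_j|\le|\langle h,\beta_j\rangle|,\qquad|c_j-\langle h,\beta_j\rangle|\le\varepsilon,
$$

*and every release $\Gamma$ that uses exactly $j$ of the $N$ indices has $\mathrm{Adv}(\Gamma,\mathcal A)=c_j$ and $\mathrm{Adv}(\Gamma)=|c_j|$.*

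The proof is in Appendix A.1. For measurable $h:[0,1]\to[-1,1]$, put $E_j(h)=\int_0^1j(1-u)^{j-1}h(u)\,du$.

**Lemma 2.** *We have*

$$
V_{\rm fix}(m,M,\delta)=\sup\{E_m(h):\ |h|\le1,\ |E_j(h)|\le\delta\text{ for }1\le j\le M\}.
$$

*For each feasible $h$ there is an example as in Theorem 1(3), with advantage at least $E_m(h)-1/m$ with probability at least $1-1/m$.*

The proof is in Appendix A.2.

### 4.1 For exact certificates

When $\delta=0$, feasibility means that $h$ is orthogonal to the polynomials of degree less than $M$. Markov's theorem (Lemma 6) with $f(u)=m(1-u)^{m-1}$ then gives, for all $m>M$,

$$
V_{\rm fix}(m,M,0)=\sum_{k=-M}^{M}(-1)^k\cos^{2m}\frac{k\pi}{2M+2}.\tag{2}
$$

### 4.2 For approximate certificates

**Lemma 3.** *In regime (a), there are feasible functions $h$ with $\liminf E_m(h)\ge\Theta(b)$.*

The function is a smoothed square wave with an explicit nonlinear phase. The phase is chosen so that one contour shift controls every harmonic at every audited size. The proof is in Appendix A.3.

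## 5 Extension of the Certificate

Let $N_\lambda$ be Poisson with mean $\lambda m$, and put $\tilde A(\lambda)=\mathbb E\,A(N_\lambda)$.

### 5.1 For a fixed adversary

The function $\lambda\mapsto\mathbb E\,A(N_\lambda,\mathcal A)$ has the form $\mathcal Th$ with $|h|\le1$. The next lemma is the sharp extrapolation bound for such functions.

**Lemma 4.** *Let $|h_n|\le1$, $\theta_n\to0$ and $\frac2\pi\theta_nL_n\to b\in(0,\infty)$. If $|\mathcal Th_n|\le e^{-L_n}$ on $[\theta_n^2,\theta_n]$, then $\limsup|\mathcal Th_n(1)|\le\Theta(b)$.*

The proof is in Appendix A.4.

### 5.2 For the optimal adversary

The optimal adversary can exploit random fluctuations of the release. We show that, for each value of the distance, a bounded number of records account for nearly all of these fluctuations. Conditioning on them gives the following reduction. Put $R=1000$.

**Lemma 5.** *For every $\varepsilon>0$ there is an integer $k$, depending only on $\varepsilon$, with the following property. For every instance and every $m$, there is a function $h$ supported on $[0,m+R]$, with $|h|\le1$, such that*

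$$
\tilde A(1)\le9\,\mathcal Th(1)+\varepsilon,\qquad|\mathcal Th(\lambda)|\le\lambda^{-k}\tilde A(\lambda)\quad(0<\lambda\le1).
$$

The proof is in Appendix A.5. Where we use the lemma in regime (a), the factor $\lambda^{-k}$ is at most a power of $L$, which is negligible against $\delta=e^{-L}$.

## 6 Releases with Dependent Records

A data owner may filter or select records jointly. Let $V_{\rm any}(m,M,\delta)$ be the supremum of $\mathrm{Adv}(\Gamma)$ over all $\mathcal Z,d,P_\pm$ and all releases $\Gamma$ of size $m$ whose sublists of size $j$ have average optimal advantage at most $\delta$, for each $j\le M$.

**Theorem 2.**

1. *With $N=m$ in the definition of $\beta_j$,*
$$
V_{\rm any}(m,M,\delta)=\max\{h_1:\ h\in[-1,1]^m,\ |\langle h,\beta_j\rangle|\le\delta\text{ for }1\le j\le M\}.
$$
2. *Let $\theta,\delta,\sigma\in(0,1)$, $\vartheta=\theta/(2-\theta)$ and $c=\Theta^{-1}(\sqrt\delta)$. As $m\to\infty$, every limit point of $V_{\rm any}(m,\lfloor\theta m\rfloor,\delta)$ lies in*
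$$
\Big[(1-\theta)e^{-2c\,\omega(\vartheta)},\ \ \tfrac2\sigma\,\delta^{\omega((1-\sigma)\vartheta)}\Big].
$$
*In particular, for fixed $\theta$ these limit points are $\delta^{\omega(\vartheta)+o(1)}$ as $\delta\to0$.*

The proof is in Appendix A.8. For $\theta=1/2$ the exponent is $\omega(1/3)=0.216\ldots$.

**Remark 1.** Let $\delta\to0$ and $\frac2\pi\theta L\to b$, and let $m$ grow fast enough. This is a sequence in regime (a). Taking $\sigma=2/(2+b)$ places the limit points of $V_{\rm any}$ between $e^{-b/2}$ and $e(2+b)e^{-b/2}$. For independent records, Theorem 1 gives the order $\sqrt b\,e^{-b}$ at large $b$. Independence therefore doubles the rate of decay.

## 7 Conclusion and Remarks

For the registry of the introduction, the results give three asymptotic answers.

- At a small tolerated advantage $\alpha$, the report covers about $\frac2\pi\log(1/\delta)/\log(1/\alpha)$ merged batches of size $M$.
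- No argument from the report alone covers more, even if every possible batch was checked.
- A report of exactly zero advantage still covers only a number of records of order $M^2$.

Several questions remain open. We have not found the exact limit of $V$ within the factor of 9, or the transition when $\log(1/\delta)$ is comparable to $M$. We give no rate of convergence in Theorem 1. Our examples use a large population, a high dimension and a decision rule that is not a threshold. MACE permits all three, but restricting them might allow a longer extension. Finally, the upper bounds concern only adversaries whose information about the candidate is its nearest-neighbor distance.

## References

- P. Borwein, T. Erdélyi and G. Kós. Littlewood-type problems on [0,1]. *Proc. London Math. Soc.*, 1999.
- H. J. Brown and Y. Grabovsky. On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178, 2024.
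- E. Carneiro, F. Littmann and J. D. Vaaler. Gaussian subordination for the Beurling–Selberg extremal problem. *Trans. Amer. Math. Soc.*, 2013.
- D. Chen, N. Yu, Y. Zhang and M. Fritz. GAN-Leaks: a taxonomy of membership inference attacks against generative models. *CCS*, 2020.
- F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi and A. Tomkins. Tight bounds for learning RUMs from small slates. *NeurIPS*, 2024.
- E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 1998.
- G. Ganev and E. De Cristofaro. The inadequacy of similarity-based privacy metrics. *IEEE S&P*, 2025.
- B. Hilprecht, M. Härterich and D. Bernau. Monte Carlo and reconstruction membership inference attacks against generative models. *PoPETs*, 2019.
- G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- N. Linial and N. Nisan. Approximate inclusion–exclusion. *Combinatorica*, 1990.
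- R. Min and X. Shen. Privacy and release size in synthetic data: optimal disclosure power. arXiv:2612.18601, 2026.
- A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.
- C. Pierquin, A. Bellet, M. Tommasi and M. Boussard. Privacy amplification through synthetic data: insights from linear regression. *ICML*, 2025.
- Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.
- P. Singh and P. Singh. What fixed-rollout pass@k evaluations can identify. arXiv:2609.09245, 2026.
- Y. Xu, S. Mukherjee, X. Liu, S. Tople, R. Dodhia and J. Lavista Ferres. MACE: a flexible framework for membership privacy estimation in generative models. *TMLR*, 2022. arXiv:2009.05683.

## A Detailed Proofs

### A.1 Proof of Lemma 1

*Rational approximation.* Consider the rational subspace defined by $\langle\cdot,\beta_j\rangle=0$ for those $j$ with $\langle h,\beta_j\rangle=0$. Shrink $h$ slightly and take a nearby rational point of this subspace. The result lies in $[-1,1]^N$, is within $\varepsilon/2$ of $h$ in each coordinate, and increases no $|\langle h,\beta_j\rangle|$. We may therefore assume that $h$ is rational.

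*Distances.* Draw independent $x_i\in\{2i,2i+1\}$ with $\mathbb E(-1)^{x_i}=h_i$. Let $(X_1,\dots,X_N)$ be a uniform permutation of this increasing sequence. For a nonempty index set $J$, the minimum $X_J=\min_{l\in J}X_l$ satisfies $\mathbb E(-1)^{X_J}=\langle h,\beta_{|J|}\rangle$.

Let $D=2N+2$, and let $T$ be a large even integer. Give each integer in $[-D,T]$ weight 1, except that the endpoints have weight $1/2$. The even integers and the odd integers each have total weight $(T+D)/2$. Independently of $X$, draw a shift $s$ in proportion to these weights, even for a member and odd for a non-member. Let $Y_l$ be $s+X_l$ clipped to $[0,T]$.

Half the difference of the two laws of $s$ is $(-1)^s/(T+D)$ times the weight of $s$. Also, $Y_J=\min_{l\in J}Y_l$ is the clipped value of $s+X_J$. Given $X_J=x$, a value $0<t<T$ arises only from the interior shift $t-x$. The values $0$ and $T$ arise from the shifts $s\le-x$ and $s\ge T-x$, and the signed weights of each of these sets sum to $(-1)^x/2$. Hence

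$$
\nu\{Y_J=t\}=\frac{(-1)^t\langle h,\beta_{|J|}\rangle}{T+D}\times\begin{cases}1,&0<t<T,\\ 1/2,&t\in\{0,T\}.\end{cases}
$$

The rule $t\mapsto(-1)^t$ has advantage $c_{|J|}=\frac T{T+D}\langle h,\beta_{|J|}\rangle$, and the optimal advantage is $|c_{|J|}|$. Choose $T$ with $D/(T+D)\le\varepsilon/2$.

*Embedding.* All probabilities are rational. For some $n$, each of the two laws of $Y$ is therefore the empirical law of $n$ vectors. Let the population be the standard basis $\{e_z\}$ of $\mathbb R^{2n}$. Assign the member vectors $Y(z)$ to $S$ and the others to its complement. Put $g_l=-\frac12\sum_zY_l(z)e_z$. Then

$$
\|e_z-g_l\|^2=1+\|g_l\|^2+Y_l(z).
$$

By exchangeability, $\|g_l\|$ does not depend on $l$. So the query is a fixed strictly increasing function of $Y_J$. ∎

### A.2 Proof of Lemma 2

Take a certified instance and an adversary. Let $q_z$ be the quantile function of $d(z,g)$ for $g\sim G$, and set $h(u)=\int\mathcal A(q_z(u))\,\nu(dz)$. Then $|h|\le1$. The variable $Q_{\Gamma_j}(z)$ has the law of $q_z$ applied to the minimum of $j$ uniform variables. Hence

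$$
A(j,\mathcal A)=E_j(h).\tag{3}
$$

Since $|A(j,\mathcal A)|\le A(j)$, the function $h$ is feasible. This gives the upper bound.

Conversely, let $h$ be feasible. Put $h_i=\mathbb E\,h(U_{(i)})$, where $U_{(1)}<\dots<U_{(N)}$ are uniform order statistics. Taking a uniform $j$-subset of the $N$ variables shows that $\sum_ih_i\beta_j(i)=E_j(h)$. Apply Lemma 1, and let $G$ pick a uniform index. A list of at most $M$ records uses at most $M$ indices, so its optimal advantage is at most $\delta$. The list $\Gamma_m$ uses $m$ indices with probability at least $1-m^2/N$, and then $\mathrm{Adv}(\Gamma_m,\mathcal A)\ge E_m(h)-\varepsilon$. Take $N$ large and $\varepsilon$ small. ∎

### A.3 Proof of Lemma 3

Substitute $u=1-e^{-s/M}$ and regard $h$ as a function of $s>0$. Then $E_j(h)=\mathcal Th(j/M)$. Put $a=\frac2\pi(L+4\log L)$, which we may assume exceeds 1, and

$$
s(v)=a(\cosh v-\operatorname{sech}v),\qquad\Phi(v)=a(v+\tanh v).
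$$

The map $s$ is an increasing bijection of $[0,\infty)$. Fix a Fejér mean $p(y)=\sum_{k=1}^r p_k\sin ky$ of $\operatorname{sgn}\sin y$, so that $|p|\le1$. Define $h(s(v))=p(\Phi(v))$.

*Audited sizes.* Let $0<\lambda\le1\le k$. Since $s$ is even and $\Phi$ is odd,

$$
I_k:=\lambda\int_0^\infty e^{-\lambda s}\sin(k\Phi)\,s'\,dv=\frac\lambda{2i}\int_{\mathbb R}e^{-\lambda s+ik\Phi}s'\,dv.
$$

Let $v=x+iy$ with $0\le y\le y_0:=\arccos(1/a)$. Using $|\cosh v|^2=\cosh^2x-\sin^2y$, we get

$$
\frac1a\operatorname{Re}(-\lambda s+ik\Phi)=-ky-\lambda\cosh x\cos y+\frac{(\lambda\cosh x-k\sin y)\cos y}{\cosh^2x-\sin^2y}.
$$

Because $k\ge\lambda$, the last fraction is at most $\lambda\cos y/(\cosh x+\sin y)\le\lambda\cos y$. Because $a\cos y\ge1$, it follows that

$$
\operatorname{Re}(-\lambda s+ik\Phi)\le-ay-\lambda(\cosh x-1),\qquad|s'|=a|\sinh v|\,|1+\operatorname{sech}^2v|\le2a^3\cosh x.
$$

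We may therefore move the contour to $y=y_0$. We have $ay_0\ge\pi(a-1)/2$ and

$$
\lambda\int_{\mathbb R}e^{-\lambda\cosh x}\cosh x\,dx\le2\lambda\int_0^\infty e^{-\lambda\sinh x}\cosh x\,dx=2.
$$

Thus $|I_k|\le2e^{1+\pi/2}a^3e^{-\pi a/2}=O(\delta/L)$, uniformly in $\lambda$ and $k$. For large $L$ this gives $|\mathcal Th|\le\delta$ on $(0,1]$, so $h$ is feasible.

*The target size.* Put $\tau=m/M$, so that $a/\tau\to b$. Fix $t>0$ and let $v>0$ solve $s(v)=t/\tau$. Then $v\sim\sqrt{t/(a\tau)}\to0$ and $\Phi(v)\sim2av\to2\sqrt{bt}$. By dominated convergence,

$$
E_m(h)=\int_0^\infty e^{-t}h(t/\tau)\,dt\longrightarrow\int_0^\infty e^{-t}p(2\sqrt{bt})\,dt.
$$

As $r\to\infty$, the right side tends to $\int_0^\infty e^{-t}\operatorname{sgn}\sin(2\sqrt{bt})\,dt=\Theta(b)$. Let $r$ grow slowly enough. ∎

### A.4 Proof of Lemma 4

*Step 1: passing to the limit.* Define

$$
F_n(\zeta)=\zeta^{-1}\mathcal Th_n(1/\zeta)=\zeta^{-2}\int_0^\infty e^{-s/\zeta}h_n(s)\,ds.
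$$

Then $|F_n(\zeta)|\le1/\operatorname{Re}\zeta$ on the right half-plane, and $|F_n|\le e^{-L_n}$ on $[\theta_n^{-1},\theta_n^{-2}]$. Pass to a subsequence that attains the upper limit and along which $h_n\to h$ weak-* in $L^\infty$. Then $F_n$ converges pointwise to the function $F$ associated with $h$. Lemma 7 with $\sigma=1$, together with $\arcsin w=w+O(w^3)$, gives

$$
|F(\zeta)|\le e^{-b(\operatorname{Re}\zeta-1)}\qquad(\operatorname{Re}\zeta>1).\tag{4}
$$

It remains to prove that $|F(1)|\le\Theta(b)$.

*Step 2: a spectral gap.* Put $\tilde h(r)=\operatorname{sgn}(r)h(r^2)$, so that $\int_{\mathbb R}\tilde h(r)re^{-r^2/\zeta}dr=\zeta^2F(\zeta)$. For $\psi\in C_c^\infty(0,b)$, define

$$
\Psi(\zeta)=\int\psi(y)e^{\zeta y}dy,\qquad\phi(r)=\int\psi(y)\sin(2r\sqrt y)\,dy.
$$

For some $b'<b$ and every $l$, we have $|\Psi(\zeta)|\le C_l|\zeta|^{-l}e^{b'\operatorname{Re}\zeta}$ on the right half-plane. Use Fourier inversion for $\psi$ and the identity $\int_0^\infty e^{-\zeta y}\sin(2r\sqrt y)\,dy=\sqrt\pi\,\zeta^{-3/2}re^{-r^2/\zeta}$. For $x>1$ they give

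$$
\int\tilde h\phi=\frac{\sqrt\pi}{2\pi i}\int_{\operatorname{Re}\zeta=x}\Psi(\zeta)\zeta^{1/2}F(\zeta)\,d\zeta.
$$

Fubini's theorem applies because $\int|re^{-r^2/\zeta}|\,dr=|\zeta|^2/x$. By (4), the right side tends to zero as $x\to\infty$, so $\int\tilde h\phi=0$.

These $\phi$ include all odd functions whose Fourier transform is smooth and compactly supported in $(-2\sqrt b,2\sqrt b)\setminus\{0\}$. Since $\tilde h$ is odd, its Fourier transform vanishes on that set as a distribution.

Fix $0<b_0<b$ and put $\tau=2\sqrt{b_0}$. Choose an even Schwartz function $\chi$ whose Fourier transform equals 1 on $[-\tau,\tau]$ and is supported in $(-2\sqrt b,2\sqrt b)$. The Fourier transform of $\tilde h*\chi$ is supported at 0. So $\tilde h*\chi$ is a bounded odd polynomial, and it vanishes. For every $q\in L^1$ with Fourier support in $[-\tau,\tau]$, we have $q=q*\chi$, and hence

$$
\int\tilde hq=0,\qquad\int q(r)\operatorname{sgn}\sin(\tau r)\,dr=0.\tag{5}
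$$

The second identity follows from Fejér means, since the continuous function $\hat q$ vanishes at all nonzero multiples of $\tau$.

*Step 3: interpolation.* This step follows the approach of Carneiro et al. (2013) to the Gaussian. Let $r_k=k\pi/\tau$ and

$$
q(r)=\frac{\sin\tau r}\tau\sum_{k\ge1}(-1)^k\frac{2r_k^2e^{-r_k^2}}{r^2-r_k^2}.
$$

Each term is a multiple of a difference of two translates of $\sin(\tau r)/r$, and the series converges in $L^1$. So (5) applies. For $r\notin(\pi/\tau)\mathbb Z$ and $\lambda>0$, put

$$
\begin{aligned}
\Xi(\lambda)&=\frac{\tau r}{\sin\tau r}-\sum_{k\ge1}(-1)^k\frac{2r_k^2e^{\lambda(r^2-r_k^2)}}{r^2-r_k^2}\\
&=\frac{\tau r}{\sin\tau r}-e^{\lambda r^2}\Big[1-\Theta(b_0/\lambda)+\sum_{k\ge1}(-1)^k\frac{2r^2e^{-\lambda r_k^2}}{r^2-r_k^2}\Big].
\end{aligned}
$$

The second form and the partial fraction expansion of the cosecant give $\Xi(0+)=0$. The first form gives $\Xi'(\lambda)=e^{\lambda r^2}\frac d{d\lambda}\Theta(b_0/\lambda)\ge0$. Thus $\Xi(1)\ge0$, which says that $re^{-r^2}-q(r)$ has the sign of $\sin\tau r$. By (5),

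$$
|F(1)|\le\int|re^{-r^2}-q(r)|\,dr=\int re^{-r^2}\operatorname{sgn}\sin(\tau r)\,dr=\Theta(b_0).
$$

Let $b_0\uparrow b$. ∎

### A.5 Proof of Lemma 5

Conditioning on influential coordinates is an idea from junta theorems (Friedgut, 1998). Here the influential region must be chosen in two stages, so that the errors can be summed over any number of distance values.

*Step 0: setup.* Replace $d$ by $\min(\lfloor2^nd\rfloor,4^n)$. This operation commutes with minima and increases no optimal advantage. The induced partitions are nested and generate the Borel sets, so the advantages increase to their original values as $n\to\infty$. At a cost of $\varepsilon/2$ in $\tilde A(1)$, we may assume that $d$ takes finitely many integer values $t$.

Give each record an independent uniform mark in $[0,1]$ to break ties. Let $\mu=m\,G\otimes\mathrm{Unif}[0,1]$. Under $\mathbb E_\lambda$, let $\Pi$ be a Poisson process of marked records with intensity $\lambda\mu$, and write $\mathbb E=\mathbb E_1$.

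Let $B=B(z,x)$ be the set of marked records that strictly precede $x$, when records are ordered by distance from $z$ and then by mark. Put $u=u(z,x)=\mu(B)$. For each $z$, the map $u(z,\cdot)$ sends $\mu$ to Lebesgue measure on $[0,m]$. We have $\tilde A(\lambda)=\sum_t\mathbb E_\lambda|f_t|$, where

$$
f_t=\sum_{x\in\Pi}\int\mathbb I(d(z,x)=t)\,\mathbb I(\Pi\cap B=\emptyset)\,\nu(dz).
$$

*Step 1: the influential region.* Fix $U,K\ge1$. Define $f_t'$ like $f_t$, with the extra factor $\mathbb I(u\le U)$. The Mecke formula (Lemma 8) gives $\sum_t\mathbb E|f_t-f_t'|\le e^{-U}$. For each $t$, put

$$
\begin{aligned}
w(x)&=\bar\nu\{z:\ d(z,x)=t,\ u(z,x)\le U\},\qquad W_t=\textstyle\int w\,d\mu,\\
w(x,y)&=\bar\nu\{z:\ d(z,x)=t,\ u(z,x)\le U,\ y\in B(z,x)\}.
\end{aligned}
$$

Then $\sum_tW_t\le U$, $\ w(x,y)\le w(x)$ and $\int w(x,y)\,\mu(dy)\le Uw(x)$. Adding a point $y$ to $\Pi$ changes $f_t'$ by at most

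$$
w(y)+\sum_{x\in\Pi}w(x,y).\tag{6}
$$

First reveal $\Pi$ on $C_0=\{w>W_t/K\}$. Set

$$
I(y)=\sum_{x\in\Pi\cap C_0}w(x,y)+\int_{C_0^c}w(x,y)\,\mu(dx),\qquad Z=\int I\,d\mu,
$$

so that $\mathbb EZ\le UW_t$. Next reveal $\Pi$ on $C_1=\{y\notin C_0:I(y)>Z/K\}$. Each of the two sets has $\mu$-measure at most $K$. Write $C=C_0\cup C_1$ and $\xi_t=\Pi\cap C$. The configuration $\xi_t$ determines $C$. Given $\xi_t$, the rest of $\Pi$ is Poisson on $C^c$ with its original intensity.

Given $\Pi\cap C_0$, the sum in (6) has mean $I(y)$ and variance $\int_{C_0^c}w(x,y)^2\mu(dx)$. Apply the Poincaré inequality on $C^c$ given $\xi_t$, average over $\Pi\cap C_1$, and use Minkowski's inequality. This gives

$$
\begin{aligned}
\mathbb E\big[(f_t'-\mathbb E[f_t'\mid\xi_t])^2\mid\Pi\cap C_0\big]^{1/2}
&\le\Big(\int_{C^c}w^2d\mu\Big)^{1/2}+\Big(\int_{C^c}I^2d\mu\Big)^{1/2}+\Big(\int\!\!\int_{C_0^c}w(x,y)^2\mu(dx)\mu(dy)\Big)^{1/2}\\
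&\le\frac{W_t+Z+\sqrt U\,W_t}{\sqrt K}.
\end{aligned}
$$

Hence $\mathbb E|f_t'-\mathbb E[f_t'\mid\xi_t]|\le3UW_t/\sqrt K$.

After any one point is added to $\Pi$, the expected number of revealed points is at most $2K+1$. The Mecke formula therefore gives

$$
\mathbb E\big[|f_t'|\,\mathbb I(|\xi_t|>k)\big]\le\frac1k\,\mathbb E\Big[|\xi_t|\sum_{x\in\Pi}w(x)\Big]\le\frac{(2K+1)W_t}k.
$$

Combining these estimates,

$$
\sum_t\mathbb E\big|f_t-\mathbb I(|\xi_t|\le k)\,\mathbb E[f_t\mid\xi_t]\big|\le2e^{-U}+\frac{3U^2}{\sqrt K}+\frac{(2K+1)U}k.\tag{7}
$$

Choose $U$, then $K$, then $k$, so that this is at most $\varepsilon/2$.

*Step 2: changing the rate.* Keep the same revealing rule at every rate $\lambda$. Write $v=\mu(B\setminus C)$ and $J_t=\mathbb I(d(z,x)=t)\,\mathbb I(\xi_t\cap B=\emptyset)$, and regard $\xi_t$ as a counting measure. By the Mecke formula,

$$
\phi_t(\lambda):=\mathbb E_\lambda[f_t\mid\xi_t]=\iint J_t\,e^{-\lambda v}\,(\xi_t+\lambda\mu|_{C^c})(dx)\,\nu(dz).
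$$

Put $\chi_t=\mathbb I(|\xi_t|\le k)\operatorname{sgn}\phi_t(1)$ and $\Lambda(\lambda)=\sum_t\mathbb E[\chi_t\phi_t(\lambda)]$, where $\xi_t$ has its law at rate 1. The density of that law with respect to the law at rate $\lambda\le1$ is $\lambda^{-|\xi_t|}e^{-(1-\lambda)\mu(C)}$. With (7) and Jensen's inequality, we obtain

$$
\Lambda(1)\ge\tilde A(1)-\varepsilon/2,\qquad|\Lambda(\lambda)|\le\lambda^{-k}\sum_t\mathbb E_\lambda|\phi_t(\lambda)|\le\lambda^{-k}\tilde A(\lambda).\tag{8}
$$

*Step 3: smoothing.* Let $\kappa(y)=ye^{-y}(1-y/R)$ on $[0,R]$, and let $\kappa=0$ elsewhere. Its Laplace transform satisfies $0\le\hat\kappa(\lambda)\le(1+\lambda)^{-2}$ and $\hat\kappa(1)\ge(1-1/R)/4$. Define

$$
h_0(s)=\sum_t\mathbb E\,\chi_t\iint J_t\,\big[\kappa(s-v)\,\xi_t(dx)+\kappa'(s-v)\,\mu|_{C^c}(dx)\big]\,\nu(dz).
$$

This function is supported on $[0,m+R]$, and its Laplace transform is $\hat\kappa(\lambda)\Lambda(\lambda)$.

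To bound it, let $\rho(y)=e^y$ for $y<0$ and $\rho(y)=\max(y,1-y)e^{-y}$ for $y\ge0$. Then $|\kappa|$ and $|\kappa'|$ are at most $(1+1/R)\rho$, and $\int\rho=1+2e^{-1/2}$. The function $e^{-y}\rho(y)$ is nonincreasing and $v\le u$, so

$$
\rho(s-v)\le e^{u-v}\rho(s-u).
$$

For fixed $z$, the tower property and the Mecke formula give

$$
\begin{aligned}
\mathbb E\int J_t\,e^{u-v}\rho(s-u)\,(\xi_t+\mu|_{C^c})(dx)
&=\mathbb E\sum_{x\in\Pi}\mathbb I(d(z,x)=t)\,\mathbb I(\Pi\cap B=\emptyset)\,e^u\rho(s-u)\\
&=\int\mathbb I(d(z,x)=t)\,\rho(s-u)\,\mu(dx).
\end{aligned}
$$

Summing over $t$ and integrating against $\bar\nu$, we find

$$
|h_0(s)|\le(1+1/R)(1+2e^{-1/2})<2.22<9\hat\kappa(1).
$$

Take $h=h_0/(9\hat\kappa(1))$. Then $|h|\le1$, $\ \mathcal Th(1)=\Lambda(1)/9$ and $|\mathcal Th(\lambda)|\le|\Lambda(\lambda)|$. The lemma follows from (8). ∎

### A.6 Proof of Theorem 1

*Lower bounds.* In regime (a), combine Lemmas 2 and 3. In regime (b), the sum (2) tends to $\Theta(b)$ by dominated convergence, since $\cos x\le e^{-x^2/2}$ for $|x|\le\pi/2$. This also proves part 1 in regime (b). Lemma 2 supplies the examples of part 3, and $V\ge V_{\rm fix}$.

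*Poisson sizes.* Couple samples of sizes $j<j'$ so that one extends the other. For each $z$, the two queries differ with probability at most $(j'-j)/j'$. Therefore

$$
|A(j)-A(m)|\le2|j-m|/m,\tag{9}
$$

and the same holds for $A(\cdot,\mathcal A)$. Replacing $m$ by $N_1$ thus changes either expected advantage by at most $2/\sqrt m$.

*Upper bounds in regime (a).* Take any sequence of certified instances. Put $\theta=(M-\sqrt{2ML})/m$, so that $\frac2\pi\theta L\to b$ and $\theta\to0$. For $\lambda\le\theta$, Chernoff's bound gives $\mathbb P(N_\lambda>M)\le e^{-L}$. Hence $\tilde A(\lambda)\le2\delta$.

For a fixed adversary, average (3) over $j=N_\lambda$. This gives

$$
\mathbb E\,A(N_\lambda,\mathcal A)=\lambda\int_0^me^{-\lambda s}h(s/m)\,ds,
$$

which is at most $2\delta$ in absolute value on $(0,\theta]$. Lemma 4 yields $\limsup V_{\rm fix}\le\Theta(b)$.

For the optimal adversary, fix $\varepsilon$ and take $h$ from Lemma 5. On $[\theta^2,\theta]$ we have $|\mathcal Th|\le2\delta\theta^{-2k}=e^{-(1-o(1))L}$. Lemma 4 yields $\limsup V\le9\Theta(b)+\varepsilon$.

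*Upper bound in regime (b).* For each certified instance, $\tilde A(\lambda)\le\mathbb P(N_\lambda>M)=O(\lambda^{M+1})$ as $\lambda\downarrow0$. So the function $h$ of Lemma 5 has Laplace transform $O(\lambda^{M-k})$. Since $h$ has compact support, it is orthogonal to all polynomials of degree less than $n=M-k$. Lemma 6 with $f(s)=e^{-s}$ and $\ell=m+R$ gives

$$
\mathcal Th(1)\le\sum_{i=0}^n(-1)^i(e^{-s_i}-e^{-s_{i+1}}),\qquad s_i=\ell\sin^2\frac{i\pi}{2n+2}.
$$

Here $s_i\to\pi^2i^2/(4b)$ and $s_i\ge\ell i^2/(n+1)^2$, so the sum tends to $\Theta(b)$. Again $\limsup V\le9\Theta(b)+\varepsilon$. In both regimes, let $\varepsilon\to0$. ∎

### A.7 Proof of Corollary 1

Let $M<j\le m$. Add to a certified instance a record at infinite distance from every point, and let the generator output it with probability $1-j/m$. The new advantage at size $i$ is $\mathbb E\,A(\mathrm{Bin}(i,j/m))$, so the instance remains certified. By (9), $V(j,M,\delta)\le V(m,M,\delta)+2/\sqrt M$.

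Now take $m=\lfloor2ML/(\pi b)\rfloor$. If $9\Theta(b)<\alpha$, this inequality and Theorem 1 give $m^*\ge m$ eventually. If $\Theta(b)>\alpha$, Theorem 1 gives $m^*<m$ eventually. The last assertion follows from (1). ∎

### A.8 Proof of Theorem 2

*Part 1.* Given $\Gamma$ and an optimal adversary $\mathcal A$ for it, let $d_i(z)$ be the $i$th smallest distance from $z$ to $\Gamma$. Put $h_i=\int\mathcal A(d_i(z))\,\nu(dz)$. Then $h_1=\mathrm{Adv}(\Gamma)$, and $\langle h,\beta_j\rangle$ is the average advantage of $\mathcal A$ over sublists of size $j$. So $h$ is feasible. Lemma 1 gives the converse.

*Part 2.* For each fixed $i$, as $m\to\infty$,

$$
\beta_j(i)-\lambda(1-\lambda)^{i-1}\to0\quad\text{uniformly in }j,\qquad\lambda=j/m.\tag{10}
$$

For a bounded sequence $h$, write $\phi(w)=\sum_{i\ge1}h_iw^{i-1}$. Put $\zeta=(1+w)/(1-w)$. The points $w=1-\lambda$ with $0<\lambda\le\theta$ correspond to $\zeta\ge1/\vartheta$.

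*Upper bound.* Take a coordinatewise limit $h$ of maximizers along a subsequence. By (10) and Scheffé's lemma, $|\lambda\phi(1-\lambda)|\le\delta$ for $0<\lambda\le\theta$. Let $F(\zeta)=(1-w)^2\phi(w)/2$. Then

$$
|F(\zeta)|\le\frac{|1-w|^2}{1-|w|^2}=\frac1{\operatorname{Re}\zeta},
$$

while $|F|\le\delta$ on $[1/\vartheta,\infty)$ and $F(1)=h_1/2$. Apply Lemma 7 at $\zeta=1$, and use $(1-\sigma)/(1/\vartheta-\sigma)\ge(1-\sigma)\vartheta$.

*Lower bound.* Let $\eta=\pi^2/(4c)$ and $v_k=(k+\frac12)\eta$. Define $h$ through the Blaschke product

$$
\phi(w)=\prod_{k\ge0}\frac{\cosh v_k-\vartheta\zeta}{\cosh v_k+\vartheta\zeta}.
$$

Its coefficients are real, and $\sum h_i^2\le1$. If $\vartheta\zeta=\cosh v$ with $v$ real, then $|\phi|=\prod_{k\in\mathbb Z}|\tanh\frac{v-v_k}2|$. On each side of $v$, the $n$th node is within distance $n\eta$. By (1),

$$
|\phi|\le\prod_{n\ge1}\tanh^2\frac{n\eta}2=\Theta(c)^2=\delta.
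$$

So $|\lambda\phi(1-\lambda)|\le\theta\delta<\delta$ on $(0,\theta]$. Since $h_i\to0$, (10) shows that $(h_1,\dots,h_m)$ is feasible for all large $m$.

The function $g(v)=\operatorname{artanh}(\vartheta/\cosh v)$ decreases on $[0,\infty)$. Its integral there is $\frac\pi2\arcsin\vartheta$, as differentiation in $\vartheta$ shows. Hence

$$
h_1=\exp\Big(-2\sum_{k\ge0}g(v_k)\Big)\ge\exp\Big(-2g(0)-\frac\pi\eta\arcsin\vartheta\Big)=(1-\theta)e^{-2c\,\omega(\vartheta)}.
$$

Finally, $2c\sim L$ as $\delta\to0$. Taking $\sigma=1/L$ gives the last assertion. ∎

## B Auxiliary Lemmas and Theorems

**Lemma 6 (A. A. Markov).** *Let $f$ be smooth on $[0,\ell]$ with $(-1)^nf^{(n)}\ge0$. Put $s_i=\ell\sin^2\frac{i\pi}{2n+2}$, and let $h_*=(-1)^i$ on $(s_i,s_{i+1})$ for $0\le i\le n$. Among functions with $|h|\le1$ that are orthogonal to all polynomials of degree less than $n$, the function $h_*$ maximizes $\int fh$.*

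*Proof.* Substitute $s=\ell\sin^2(y/2)$ with $y\in[0,\pi]$. Then $h_*=\operatorname{sgn}\sin((n+1)y)$ has only sine frequencies above $n$. A polynomial of degree less than $n$, multiplied by $ds/dy$, has only sine frequencies at most $n$. So $h_*$ is admissible. Let $p$ be the polynomial of degree less than $n$ that interpolates $f$ at $s_1,\dots,s_n$. The remainder formula gives $(f-p)h_*\ge0$. Hence $\int fh=\int(f-p)h\le\int(f-p)h_*=\int fh_*$. ∎

**Lemma 7 (two-constants estimate).** *Let $F$ be analytic on $\operatorname{Re}\zeta>0$ with $|F(\zeta)|\le1/\operatorname{Re}\zeta$. Suppose that $|F|\le e^{-L}$ on $[x_1,x_2)$, where $L\ge0$ and $1<x_1<x_2\le\infty$. For $0<\sigma\le1$ and $\operatorname{Re}\zeta>\sigma$,*

$$
|F(\zeta)|\le\frac1\sigma e^{-L\Omega(\zeta)},\qquad\Omega(\zeta)=\operatorname{Re}\omega\Big(\frac{\zeta-\sigma}{x_1-\sigma}\Big)-\operatorname{Re}\omega\Big(\frac{\zeta-\sigma}{x_2-\sigma}\Big).
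$$

*Proof.* The function $\operatorname{Re}\omega$ is bounded and continuous on the closed right half-plane, and harmonic inside it off $[1,\infty)$. It equals 0 on the imaginary axis and 1 on $[1,\infty)$. Thus $\log|\sigma F|+L\Omega$ is subharmonic and bounded above on $\{\operatorname{Re}\zeta>\sigma\}\setminus[x_1,\infty)$, and it is at most 0 at every finite boundary point. The extended maximum principle gives the claim. ∎

**Lemma 8 (Last and Penrose, 2017, Theorems 4.1 and 18.7).** *Let $\Pi$ be a Poisson process with finite intensity $\mu$.*

1. *(Mecke formula.) For nonnegative measurable $f$,*
$$
\mathbb E\sum_{x\in\Pi}f(x,\Pi)=\int\mathbb Ef(x,\Pi+\delta_x)\,\mu(dx).
$$
2. *(Poincaré inequality.) For square-integrable $f(\Pi)$,*
$$
\operatorname{Var}f(\Pi)\le\int\mathbb E\big(f(\Pi+\delta_y)-f(\Pi)\big)^2\mu(dy).
$$
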